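\documentclass{amsart}
\usepackage{amssymb}

\def\N{\mathbb{N}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\eps{\varepsilon}
\def\cal{\mathcal}
\newcommand{\diff}{\mathop{}\mathopen{}\mathrm{d}}
\newcommand\croc[1]{\left\langle #1\right\rangle}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Bopt}{B^{\mathrm{opt}}}

\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{Loss Probabilities of Allocation Schemes with Downgrading}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A link of large capacity $C$ is overloaded at the requested bit rates, but not at the minimal one. Under the downgrading policy of Fricker, Guillemin, Robert and Thompson, new requests get the minimal bit rate when at most $K$ units of capacity are free, and are lost only when the link is full. We ask how often this happens, and whether another rule carrying as much traffic could lose less. Arrivals are Poisson, service times are exponential, and the minimal bit rate has the smallest service rate.

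We obtain the equilibrium loss probability up to a bounded factor when $K/C$ is small, and an exact equivalent when $1\ll K\ll C$. It differs from the geometric approximation proposed by these authors by a constant and by a factor of Cram\'er type, which can go in either direction. We then determine, up to a bounded factor, the smallest loss probability of a policy which leaves at most $K$ units free on average and ignores the class of the arriving request. This is done for small $K/C$ and, if the service rates are equal, for every admissible value of this ratio. For small $K/C$, apart from an explicit degenerate case, the threshold on the occupancy is within a bounded factor of the optimum if and only if $K=O(\sqrt{C})$.
\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}
A video server close to saturation need not turn customers away, since it can send their files in a lower resolution. Fricker et al.~\cite{FGRT} have analyzed a simple version of this mechanism and have shown that it removes the losses of an overloaded link in the limit of infinite capacity. An operator, however, has to tune the mechanism for a finite link and for a target loss probability such as $10^{-7}$. The present paper is about these rare losses.

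\subsection*{Downgrading and Losses}
Requests of class $j\in\{1,\ldots,J\}$ ask for $A_j$ units of a link of capacity $C$, with $1=A_1<A_2<\cdots<A_J$. The policy ${\cal D}(C_0)$ of~\cite{FGRT} grants them as long as the occupancy is below a threshold $C_0$. From $C_0$ on, a new request is turned into a class~$1$ job, and it is lost if the link is full. We call $K=C-C_0$ the \emph{headroom}.

It is proved in~\cite{FGRT} that, for a large link at equilibrium, the occupancy minus $C_0$ converges in distribution to an explicit random variable $Y$ with a geometric upper tail. In Section~5 of that reference, the threshold is chosen by using $\P(Y>K)$ in place of the loss probability. As is pointed out there, this is an approximation. The limit theorem concerns deviations of fixed size, whereas a loss requires a deviation of size $K$. This suggests a question in two parts. What is the true loss probability? And if the purpose is to avoid losses, is the occupancy the right quantity to compare with a threshold?

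\subsection*{Results under Kelly's Scaling}
Class $j$ has Poisson arrivals with rate $\lambda_jN$ and exponential service times with rate $\mu_j$, the capacity is $C=cN$, and $N$ is large. With $\Lambda=\sum_j\lambda_j$ and $\rho_j=\lambda_j/\mu_j$, we keep throughout the assumptions of~\cite{FGRT},
\begin{equation}\tag{$R$}\label{R}
\mu_1\leq\min_j\mu_j\quad\text{ and }\quad \Lambda/\mu_1<c<\croc{A,\rho}.
\end{equation}
\begin{enumerate}
\item If $K\to\infty$ and $K/N\to0$, the loss probability of ${\cal D}(C_0)$ satisfies
\[
B_{N,K}\sim\frac{s}{\Lambda}\,\P(Y>K)\,\exp\left(-\frac{K^2}{N}\,\kappa\left(\frac{K}{N}\right)\right).
\]
The function $\kappa$ is analytic, and the constants $s$ and $\kappa(0)=\beta-\sigma^2/2$ are explicit. The two sides stay within a bounded factor of each other for $A_J\leq K\leq h_0N$, for some $h_0>0$. See Theorem~\ref{thLoss}. Both signs of $\kappa(0)$ occur with two classes, so that $\P(Y>K)$ may underestimate the losses by an exponential factor.
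\item Consider all downgrading policies which leave at most $K$ units free on average and, like ${\cal D}(C_0)$, ignore the class of the arriving request. The last requirement is void if $J=2$. For $K$ between a constant and $h_0N$, their smallest loss probability is, up to a bounded factor, $\exp(-NW(\ell^*))$. Here $\ell^*$ is the fixed point of~\cite{FGRT} and $W$ is a \emph{risk function} of the state. A threshold on $W$ achieves this order. If the service rates are equal, $W$ is explicit and $h_0$ can be any number less than $c-\Lambda/\mu_1$. See Theorem~\ref{thOpt}.
\item For small $K/N$, the policy ${\cal D}(C_0)$ exceeds this minimum by the factor
\[
\exp\left(\frac{K^2}{2N}\left(\sigma^2+O(K/N)\right)+O(1)\right).
\]
If the service rates are equal, then $\sigma>0$, and the factor is exponentially large for every threshold $C_0\sim c_0N$ with $\Lambda/\mu_1<c_0<c$. See Corollary~\ref{corOpt}.
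\end{enumerate}
The same constant $\sigma^2$ appears in both answers. Two states with the same occupancy are not equally dangerous, because they do not release capacity in the same way. The policy ${\cal D}(C_0)$ pins the occupancy but lets the mix of classes fluctuate on the scale $\sqrt N$, and $\sigma^2$ measures the effect of these fluctuations on the risk.

For uncontrolled loss networks, sharp estimates of blocking probabilities rest on the product form of the invariant distribution, see Kelly~\cite{Kelly} and Simonian et al.~\cite{Simonian}. No such formula is known here. The closest controlled model is trunk reservation. Its local limits have been studied by Hunt and Kurtz~\cite{HuntKurtz} and Bean et al.~\cite{Bean}, and Knessl and Morrison~\cite{Knessl} give expansions of its blocking probabilities for a bounded reservation parameter. Hunt and Laws~\cite{HuntLaws} prove its optimality on the fluid scale. The gap to the fluid bound is logarithmic, see Xie et al.~\cite{Xie} and Bray~\cite{Bray}. In these works on optimality a loss has a fixed cost, so that a reserve of order $\sqrt N$ or more is not needed. Large deviation principles for dynamics with a discontinuity along a hyperplane are due to Dupuis and Ellis~\cite{Dupuis} and Alanyali and Hajek~\cite{Alanyali}. They give exponents as variational problems over paths, up to a factor $\exp(o(N))$, which is too coarse for the results above.

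Our proofs use only the equilibrium equations, in two steps.
\begin{enumerate}
\item For an arbitrary policy, the loss probability is expressed through the mean of $\exp(-NW)$ at the instants when a request is granted in full. Test functions built from a Hamilton--Jacobi equation are classical in the WKB method, see Knessl et al.~\cite{KMST}. For the large deviations of a many-server system conditioned on its present state, see Duffield and Whitt~\cite{Duffield}.
\item For ${\cal D}(C_0)$, the Laplace transform of the invariant distribution is estimated near the origin. The key fact is that the policy disappears from the equation for this transform on an explicit hypersurface.
\end{enumerate}

\subsection*{Outline of the paper}
Section~\ref{SecModel} defines the policies and collects what is needed from~\cite{FGRT}. The risk function and the representation of the loss probability are the subject of Section~\ref{SecRisk}. The policy ${\cal D}(C_0)$ is analyzed in Section~\ref{SecInv}, and the optimization problem in Section~\ref{SecOpt}. Section~\ref{SecApp} draws the consequences and gives examples.

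\section{Model description}\label{SecModel}
The $A_j$ are integers, $J\geq2$, $\lambda_1\geq0$ and $\lambda_j>0$ for $j\geq2$. The capacity $C$ is an integer and $N=C/c$. The vector of the numbers of jobs is $L\in\N^J$, and $X=L/N$ belongs to
\[
{\cal S}=\{x\in\R_+^J: d(x)\geq0\},\quad\text{ where }\quad d(x)=c-\croc{A,x}.
\]
The link is full on the face ${\cal F}={\cal S}\cap\{d=0\}$. A function of the state written without an argument is evaluated at $X$.

All estimates are for $N$ large enough. The letters $M$ and $\delta$ stand for positive constants which may change from line to line. Like the constants in $O(\cdot)$, they do not depend on $N$, on the headroom or on the policy. We write $f\asymp g$ for $\delta g\leq f\leq Mg$.

\subsection{Downgrading policies}
\begin{definition}
A \emph{policy} is a function $u$ of the state, with values in $[0,1]$, which vanishes when fewer than $A_J$ units are free. An arriving request is granted in full with probability $u$. Otherwise it becomes a class~$1$ job, with bit rate $1$ and service rate $\mu_1$, unless the link is full, in which case it is lost.
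\end{definition}
For an integer $K\geq A_J$, the policy ${\cal D}(C_0)$ is $u=\ind{m<0}$, with
\[
m=\croc{A,L}-C_0=K-Nd.
\]
The generator of the process of the numbers of jobs is $N\Omega$, where
\begin{multline*}
\Omega f(L)=\Lambda\ind{d>0}\left(f(L{+}e_1)-f(L)\right)+u\sum_{j}\lambda_j\left(f(L{+}e_j)-f(L{+}e_1)\right)\\
+\sum_j\mu_jX_j\left(f(L{-}e_j)-f(L)\right).
\end{multline*}
The empty state can be reached from every state, so the invariant distribution is unique. From now on $L$ has this distribution, and $\E(\Omega f)=0$ for every $f$. Since arrivals are Poisson, the loss probability is $B(u)=\P(d=0)$. It is denoted by $B_{N,K}$ for ${\cal D}(C_0)$.

Let $D_\mu$ be the diagonal matrix with entries $\mu_j$, and
\[
b=\sum_j\lambda_j(e_j-e_1),\qquad \Lambda_A=\croc{A,b}>0,\qquad \Pi x=x-\frac{\croc{A,x}}{\Lambda_A}\,b.
\]
Thus $\Pi$ is the projection on $A^\perp$ along $b$, and
\begin{equation}\label{drift}
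\Omega L=\Lambda\ind{d>0}e_1+ub-D_\mu X.
\end{equation}
The action of $\Omega$ on exponential functions involves
\[
H(x,p)=\Lambda(e^{p_1}-1)+\sum_j\mu_jx_j(e^{-p_j}-1),\qquad G(p)=\sum_j\lambda_j(e^{p_j}-e^{p_1}).
\]
Let $x\in{\cal S}$ with $\croc{A,x}>\Lambda/\mu_1$. The strictly convex function $t\mapsto H(x,tA)$ vanishes at $0$, with slope at most $\Lambda-\mu_1\croc{A,x}<0$. It therefore has a unique positive zero $\theta(x)$, where its slope $s(x)$ is positive. Both are analytic functions of $x$.

\subsection{Fixed Point and Local Limit}
For $0\leq h<c-\Lambda/\mu_1$, the fixed point of~\cite{FGRT} for the threshold $c_0=c-h$ is
\[
\ell^h=D_\mu^{-1}\left(\Lambda e_1+\pi^-(h)b\right),\qquad \pi^-(h)=\frac{c-h-\Lambda/\mu_1}{\croc{A,\rho}-\Lambda/\mu_1}.
\]
Its coordinates are positive and $d(\ell^h)=h$. The expectation of Relation~\eqref{drift} gives, for any policy,
\begin{equation}\label{little}
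\E(u)=\pi^-\left(\E(d)-\Lambda B(u)/\mu_1\right),
\end{equation}
with $\pi^-$ extended as an affine function. When losses are rare, prescribing the mean free capacity thus amounts to prescribing the fraction of downgraded requests.

We will use the stability property established in the proof of Proposition~4 of~\cite{FGRT}:
\begin{equation}\label{stable}
\text{the eigenvalues of $-\Pi D_\mu$ on $A^\perp$ have negative real parts.}
\end{equation}
It can also be seen from the Perron--Frobenius theorem. In the coordinates $x_2,\ldots,x_J$ the matrix has entries $\lambda_jA_k(\mu_k-\mu_1)/\Lambda_A-\mu_j\ind{j=k}$. They are non-negative off the diagonal, and the image of $(\rho_2,\ldots,\rho_J)$ is a negative vector by~\eqref{R}.

Consider the random walk on $\Z$ which jumps by $-A_j$ at rate $\mu_j\ell^h_j$, by $A_j$ at rate $\lambda_j$ from negative sites, and by $1$ at rate $\Lambda$ from the other sites. It is irreducible and ergodic. Let $Y_h$ have its invariant distribution. This is the variable $Y$ of the introduction when $h=K/N$. By Proposition~6 of~\cite{FGRT}, $\P(Y_h=n)$ is proportional to $\exp(-n\theta(\ell^h))$ for $n\geq A_J-1$.

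\begin{lemma}\label{lemTail}
With $\theta=\theta(\ell^h)$, for any integer $K\geq A_J$,
\[
\frac{s(\ell^h)}{\Lambda}\,\P(Y_h>K)=k(h)e^{-K\theta},\quad\text{ where }\quad
k(h)=\frac{G(\theta A)}{\Lambda(e^\theta-1)}\,\E\left(e^{\theta Y_h}\ind{Y_h<0}\right).
\]
The function $k$ is positive and continuous.
\end{lemma}
\begin{proof}
Write $\P(Y_h=n)=\omega e^{-n\theta}$ for $n\geq A_J-1$. For $0<t<\theta$, the equilibrium equation of the walk for the function $n\mapsto e^{tn}$ is
\[
H(\ell^h,tA)\,\E\left(e^{tY_h}\right)+G(tA)\,\E\left(e^{tY_h}\ind{Y_h<0}\right)=0.
\]
As $t\uparrow\theta$, the first term tends to $-s(\ell^h)\omega$. This identifies $\omega$, and the formula follows by summation. The drifts of the walk point towards $0$, locally uniformly in $h$, so the laws of the $Y_h$ are locally tight. By uniqueness of the invariant distribution they depend continuously on $h$.
\end{proof}

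The argument for the next lemma comes from the proof of Theorem~2 of~\cite{FGRT}.
\begin{lemma}\label{lemDrift}
There are $\eta>0$ and a set ${\cal E}$ of states such that, for every policy, $\P({\cal E}^c)\leq e^{-\eta N}$ and $\Omega(Nd)\leq-\delta$ on ${\cal E}\cap\{u=1\}$.
\end{lemma}
\begin{proof}
Let ${\cal E}=\{X_j\leq\rho_j+\eps_0,\ 2\leq j\leq J\}$. For $j\geq2$, comparison with an $M/M/\infty$ queue bounds $L_j$ stochastically by a Poisson variable with mean $\rho_jN$. This gives the first claim. When $u=1$,
\[
-\Omega(Nd)=\mu_1\croc{A,\rho-X}+\sum_{j\geq2}A_j(\mu_j-\mu_1)(\rho_j-X_j).
\]
On ${\cal E}$ this is at least $\mu_1(\croc{A,\rho}-c)/2$ if $\eps_0$ is small.
\end{proof}

\section{The Risk Function}\label{SecRisk}
Informally, $NW(x)$ is the large deviation cost of filling the link from the state $x$ when all further requests are downgraded. The proofs rely only on the following properties.

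\begin{proposition}[Risk Function]\label{propW}
There exist $\bar w>0$, $\bar h\in(0,c-\Lambda/\mu_1)$ and a continuous function $W:{\cal S}\to[0,\bar w]$ such that:
\begin{enumerate}
\item[(a)] near each point of $\{W<\bar w\}$, $W$ is the restriction of an analytic function, and $\alpha=-\nabla W$ satisfies there $H(x,\alpha(x))=0$ and $0<\alpha_1<\alpha_j$ for $j\geq2$;
\item[(b)] $W$ vanishes exactly on ${\cal F}$, and $\alpha(x)=\theta(x)A$ on ${\cal F}$;
\item[(c)] for $0\leq h,t\leq\bar h$, the point $\ell^h-(t-h)b/\Lambda_A$ has positive coordinates and belongs to $\{W<\bar w\}$.
\end{enumerate}
If all the service rates are equal to $\mu$, one can take any $\bar h\in(0,c-\Lambda/\mu)$ and
\begin{equation}\label{Wexp}
W(x)=\max_{t\geq0}\min_{0\leq q\leq1}\bigg[ct-\sum_jx_j\log\left(1{-}q{+}qe^{tA_j}\right)-\frac{\Lambda}{\mu}(1{-}q)(e^t{-}1)\bigg].
\end{equation}
In this case $\alpha(x)$ is not proportional to $A$ when $0<W(x)<\bar w$.
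\end{proposition}
\begin{proof}
Consider the equation $H(x,-\nabla W)=0$ with the data $W=0$ and $-\nabla W=\theta A$ on the hyperplane $\{d=0\}$, near the compact set ${\cal F}$. The data are analytic. They are non-characteristic since $\croc{A,\nabla_pH(x,\theta A)}=s(x)>0$. The method of characteristics, see Section~3.2 of Evans~\cite{Evans}, gives an analytic solution on a neighborhood of ${\cal F}$, with $-\nabla W=\theta A+O(d)$. For $d_1$ small, the inequalities of~(a) hold on ${\cal S}\cap\{d\leq d_1\}$, and $W>0$ there outside ${\cal F}$. Let $\bar w$ be the minimum of $W$ on ${\cal S}\cap\{d=d_1\}$. Replace $W$ by $\min(W,\bar w)$ where $d\leq d_1$, and by $\bar w$ elsewhere. Then~(a) and~(b) hold. So does~(c) for $\bar h$ small, because the points in question are close to $\ell^0\in{\cal F}$.

Assume now that the rates are equal. The bracket $\Phi(x,q,t)$ in~\eqref{Wexp} is convex in $q\in[0,1]$ and concave in $t$. The function $\Phi(x,0,t)=ct-(e^t-1)\Lambda/\mu$ tends to $-\infty$ as $t\to\infty$. Let $\bar w$ be its maximum, reached only at $\bar t=\log(c\mu/\Lambda)$. The maximum in~\eqref{Wexp} can thus be restricted to a fixed compact interval, so $W$ is continuous, with values in $[0,\bar w]$. By the same coercivity, $\Phi(x,\cdot,\cdot)$ has a saddle point, see Chapter~VI of Ekeland and Temam~\cite{Ekeland}. Any critical point in $[0,1]\times\R_+$ is a saddle point.

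Suppose that $d(x)>0$. As $t\to0$,
\[
\Phi=t\left(qd(x)+(1-q)(c-\Lambda/\mu)\right)+O(t^2),
\]
hence $W(x)>0$ and $t>0$ at the saddle point. There $q<1$, since $\Phi(x,1,t)=td(x)$ is unbounded, and $q>0$ if $W(x)<\bar w$. The saddle point is then critical. The equation $\Phi_q=0$ forces $x\neq0$, so that $\Phi_{qq}>0>\Phi_{tt}$ and the critical point is non-degenerate.

Suppose that $d(x)=0$. Then $W(x)=0$. One has $\Phi_q(x,1,t)=H(x,tA)/\mu$, so $(1,\theta(x))$ is a critical point. It is non-degenerate because $\Phi_{tt}=0$ and $\Phi_{qt}=s(x)/\mu>0$. For $x'\in{\cal S}$ close to $x$, the nearby critical point has $q\leq1$, since $\Phi_t(x',1,t)=d(x')\geq0$ and $\Phi_{qt}>0$.

In both cases the implicit function theorem shows that $W$ is analytic near $x$, with
\[
e^{\alpha_j}=1-q+qe^{tA_j}\quad\text{ and }\quad H(x,\alpha)=\mu q\,\Phi_q=0.
\]
This proves~(a) and~(b). If $0<q<1$, Jensen's inequality gives $\alpha_j>A_j\alpha_1$ for $j\geq2$, which is the last assertion. Finally, if $\croc{A,x}>\Lambda/\mu$ then
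\[
\Phi_q(x,0,\bar t\,)\leq(e^{\bar t}-1)\left(\Lambda/\mu-\croc{A,x}\right)<0,
\]
so that $W(x)<\bar w$. Since $\ell^h-(t-h)b/\Lambda_A=\ell^t$ for equal rates, (c) follows.
\end{proof}

Fix $w_*<\bar w$ strictly larger than the values of $W$ at the points of~(c), and let ${\cal R}$ be the compact set $\{W\leq w_*\}$. By~(b) and compactness, $W\asymp d$ on ${\cal S}$. For $x\in{\cal R}$, the function $t\mapsto H(x,t\alpha(x))$ vanishes at $0$ and at $1$, and its second derivative is at least $\Lambda\alpha_1(x)^2$ in between. Hence
\begin{equation}\label{slopes}
\croc{\alpha(x),\nabla_pH(x,0)}\leq-\delta,\qquad\croc{\alpha(x),\nabla_pH(x,\alpha(x))}\geq\delta,\qquad x\in{\cal R}.
\end{equation}
Define
\[
\Gamma(x)=\frac{G(\alpha(x))}{\Lambda(e^{\alpha_1(x)}-1)}.
\]
By~(a), the numerator and the denominator are positive and continuous on ${\cal R}$.

\begin{proposition}[Representation of the Loss Probability]\label{propLoss}
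For every policy,
\[
B(u)=\E\left(u\,\Gamma\,e^{-NW+O(W+1/N)}\ind{X\in{\cal R}}\right)+O\left(e^{-Nw_*}\right).
\]
\end{proposition}
\begin{proof}
For a constant $M_0$ to be chosen, define near ${\cal R}$
\[
f_\pm(x)=\frac{e^{-(N\pm M_0)W(x)}}{\Lambda(e^{\alpha_1(x)}-1)}.
\]
We apply the equilibrium equation to $f_\pm\mathbf{1}_{\cal R}$. At both ends of a transition between ${\cal R}$ and its complement, $W=w_*+O(1/N)$. Consequently
\begin{equation}\label{cut}
\E\left(\ind{X\in{\cal R}}\Omega f_\pm\right)=O\left(e^{-Nw_*}\right).
\end{equation}
A jump $e$ of $L$ from a state of ${\cal R}$ multiplies $f_\pm$ by
\[
\exp\left((1\pm M_0/N)\croc{\alpha,e}+O(1/N)\right),
\]
where the constant does not depend on $M_0$ if $N\geq M_0$. On ${\cal R}\setminus{\cal F}$ we therefore have
\[
\frac{\Omega f_\pm}{f_\pm}=\Big[H\big(X,(1\pm M_0/N)\alpha\big)+O(1/N)\Big]+u\,G(\alpha)\left(1+O(1/N)\right),
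\]
and the constant inside the square brackets does not depend on $M_0$. By~\eqref{slopes}, we can fix $M_0$ so that, for $N$ large, this bracket is positive for $f_+$ and negative for $f_-$.

On ${\cal F}$ only departures occur. Since $W=0$ and $H(X,\alpha)=0$, we get $\Omega f_\pm=-1+O(1/N)$ there. Relation~\eqref{cut} now shows that $B(u)$ is bounded below, with the sign $+$, and above, with the sign $-$, by
\[
(1+O(1/N))\,\E\left(u\,G(\alpha)f_\pm\ind{X\in{\cal R}}\right)+O\left(e^{-Nw_*}\right).\qedhere
\]
\end{proof}

\section{Invariant Distribution and Losses}\label{SecInv}
In this section the policy is ${\cal D}(C_0)$, with $A_J\leq K\leq\bar hN$, and $h=K/N$. To use Proposition~\ref{propLoss}, we need exponential moments of $L$. For $p\in\R^J$, let $\P_p$ be the probability whose density with respect to $\P$ is proportional to $\exp\croc{p,L}$.

\subsection{Exponential Moments}
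\begin{lemma}\label{lemTight}
There exist $a,r>0$ such that, uniformly for $|p|\leq r$,
\[
\E_p\left(e^{a|m|}\right)=O(1),\qquad \E_p\left(\Omega[\phi(m)]\right)=O(|p|),\qquad\P_p(m<0)\geq\delta,
\]
where $\phi$ is any fixed Lipschitz function on $\Z$.
\end{lemma}
\begin{proof}
On $\{m\geq0\}$ one has $\Omega m\leq\Lambda-\mu_1(c-\bar h)<0$. Together with Lemma~\ref{lemDrift}, this gives $\Omega|m|\leq-2\delta$ on the set ${\cal E}'={\cal E}\cap\{|m|\geq A_J\}$. The function $f=\exp(\croc{p,L}+a|m|)$ satisfies
\[
\Omega f/f=a\,\Omega|m|+O(a^2+|p|).
\]
This quantity is bounded. If $a$ and then $r$ are small enough, it is at most $-a\delta$ on ${\cal E}'$. From $\E(\Omega f)=0$ and $|L|,|m|\leq cN$, we get
\[
a\delta\,\E_p\left(e^{a|m|}\right)\leq M\,\E_p\left(e^{a|m|}\mathbf{1}_{({\cal E}')^c}\right)\leq Me^{aA_J}+Me^{N(ac+2rc-\eta)}.
\]
The right-hand side is bounded if $ac+2rc<\eta$.

The second estimate follows from the first, since
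\[
e^{-\croc{p,L}}\,\Omega\left[e^{\croc{p,L}}\phi(m)\right]=\Omega[\phi(m)]+O\left(|p|(1+|m|)\right).
\]
For the third, take $\phi(m)=m$, use the bound $\Omega m\leq-\delta+M\ind{m<0}$, and reduce $r$.
\end{proof}

Set $\eps=1/N+e^{-aK}$. The product $K\eps$ is bounded, and it tends to $0$ when $K\to\infty$ and $h\to0$.

\begin{proposition}[Laplace Transform]\label{propLap}
There is a function $\Psi_h(p)$, affine in $h$ and analytic in $p$ near $0$, such that, uniformly for $p$ in a fixed neighborhood of $0$,
\begin{equation}\label{lap}
\frac1N\log\E\left(e^{\croc{p,L}}\right)=\Psi_h(p)+O(\eps|p|)
\end{equation}
and, for all $t\geq0$,
\begin{equation}\label{conc}
\P_p\left(|X-\nabla\Psi_h(p)|\geq M\eps+t\right)\leq M\exp\left(MN\eps|p|-\delta Nt^2\right).
\end{equation}
One has $\nabla\Psi_h(0)=\ell^h$, and the Hessian $V_h$ of $\Psi_h$ at $0$ is given by
\begin{equation}\label{cov}
\croc{y,V_hy}=2\int_0^{\infty}\sum_j\mu_j\ell_j^h\left(e^{-t\Pi^{\top}D_\mu}\Pi^{\top}y\right)_j^2\diff t.
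\end{equation}
In particular, $\croc{y,V_hy}>0$ unless $y$ is proportional to $A$.
\end{proposition}
\begin{proof}
Let $\psi(p)$ be the left-hand side of~\eqref{lap}, so that $\nabla\psi(p)=\E_p(X)$. The equilibrium equation for $\exp\croc{p,L}$ reads
\begin{equation}\label{funct}
H(\nabla\psi(p),p)+G(p)\,\E_p(u)=\Lambda(e^{p_1}-1)\,\P_p(m=K).
\end{equation}
By Lemma~\ref{lemTight}, the right-hand side is $O(\eps|p|)$ and
\begin{equation}\label{normal}
\croc{A,\nabla\psi(p)}=c-h+O(1/N).
\end{equation}
The unknown term $\E_p(u)$ drops out of~\eqref{funct} on the hypersurface $\Sigma=\{G=0\}$. Since $\nabla G(0)=b$, this hypersurface is transverse to $A$ near $0$.

Let $\nu_j(p)=\mu_j(e^{-p_j}-1)$, and consider the differential equation
\[
\dot p=\nu(p)-\gamma(p)A,\qquad\gamma=\croc{\nabla G,\nu}/\croc{\nabla G,A}.
\]
It leaves $\Sigma$ invariant. Its linearization at $0$ on the tangent space $b^\perp$ is $-\Pi^\top D_\mu$, which is the adjoint of $-\Pi D_\mu$ on $A^\perp$. By~\eqref{stable}, the solution starting from $p\in\Sigma$ close to $0$ satisfies $|p(t)|\leq Me^{-\delta t}|p|$, and this is also true for complex $p$. The function
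\begin{equation}\label{Psi}
\Psi_h(p)=\int_0^\infty\left[\Lambda\left(e^{p_1(t)}-1\right)+(c-h)\gamma(p(t))\right]\diff t,\qquad p\in\Sigma,
\end{equation}
is therefore analytic. By~\eqref{funct} and~\eqref{normal}, the integrand differs from $-\diff\psi(p(t))/\diff t$ by $O(\eps|p(t)|)$. This proves~\eqref{lap} on $\Sigma$. Every $p$ near $0$ can be written $p'+tA$, where $p'\in\Sigma$ and $t$ are analytic functions of $p$ which vanish at $0$. Put $\Psi_h(p)=\Psi_h(p')+t(c-h)$. Then~\eqref{normal} gives~\eqref{lap} in general.

For $p$ and $y$ small, Relation~\eqref{lap} implies
\[
\frac1N\log\E_p\left(e^{N\croc{y,X-\nabla\Psi_h(p)}}\right)\leq M\left(|y|^2+\eps|y|+\eps|p|\right).
\]
As $X$ is bounded, only bounded values of $t$ matter in~\eqref{conc}. That estimate follows from Chernoff's bound with $y=\pm\delta te_j$.

By construction, $\croc{A,\nabla\Psi_h}=c-h$, so that $V_hA=0$, and $H(\nabla\Psi_h(p),p)$ vanishes on $\Sigma$. Hence $H(\nabla\Psi_h(p),p)+U(p)G(p)=0$ for some analytic function $U$. The terms of order one give $D_\mu\nabla\Psi_h(0)=\Lambda e_1+U(0)b$. It follows that $U(0)=\pi^-(h)$ and $\nabla\Psi_h(0)=\ell^h$. The terms of order two then give
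\[
\croc{D_\mu p,V_hp}=\sum_j\mu_j\ell_j^hp_j^2,\qquad p\in b^\perp.
\]
Along $p(t)=\exp(-t\Pi^\top D_\mu)\Pi^\top y$, the derivative of $\croc{p,V_hp}$ is $-2\croc{D_\mu p,V_hp}$, because $V_hA=0$. Integration yields~\eqref{cov}. Finally, the kernel of $\Pi^\top$ is $\R A$.
\end{proof}

If all the service rates are equal to $\mu$, then $\gamma=0$ on $\Sigma$, and Relation~\eqref{Psi} reduces to $\Psi_h(p)=(e^{p_1}-1)\Lambda/\mu$ on $\Sigma$.

\subsection{Asymptotics of the Loss Probability}
\begin{definition}\label{defConst}
With $z=\exp\theta(\ell^0)$, let
\[
g_j=\mu_j\left(1-z^{-A_j}\right),\qquad v_j=\Lambda z\ind{j=1}-\mu_j\ell_j^0z^{-A_j},
\]
and
\[
s=s(\ell^0)=\croc{A,v},\qquad\beta=\frac{\croc{v,g}}{2s^2},\qquad\sigma^2=\frac{\croc{g,V_0\,g}}{s^2}.
\]
\end{definition}
Thus $\sigma>0$, except in the degenerate case where $\mu_j(1-z^{-A_j})/A_j$ does not depend on $j$. This case cannot occur with equal service rates, since $(1-z^{-t})/t$ is strictly decreasing in $t>0$.

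\begin{theorem}[Loss Probability of ${\cal D}(C_0)$]\label{thLoss}
Under Condition~\eqref{R}, there exist $h_0>0$ and an analytic function $\kappa$ on $[0,h_0]$, with $\kappa(0)=\beta-\sigma^2/2$, such that, uniformly for $A_J\leq K\leq h_0N$ and with $h=K/N$,
\begin{equation}\label{main}
B_{N,K}\asymp\frac{s}{\Lambda}\,\P(Y_h>K)\exp\left(-\frac{K^2}{N}\kappa(h)\right).
\end{equation}
The ratio of the two sides tends to $1$ if $K\to\infty$ and $K/N\to0$. Moreover $B_{N,K}\asymp e^{-NI(h)}$ for $A_J\leq K\leq h_0N$, where
\begin{equation}\label{Iexp}
I(h)=h\theta(\ell^h)+h^2\kappa(h)=W(\ell^h)-\frac{\sigma^2}{2}h^2+O(h^3).
\end{equation}
\end{theorem}
\begin{proof}
The constant $h_0$ is reduced a finite number of times in the proof.

\smallskip\noindent\emph{Step 1: the exponent.}
By Proposition~\ref{propW}(b), $W=d\,\theta+d^2\tilde\beta$ near ${\cal F}$ for some analytic function $\tilde\beta$. Hence
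\[
\alpha=\theta A+d\,(2\tilde\beta A-\nabla\theta)+O(d^2).
\]
At $\ell^0$ one has $\nabla_pH(\ell^0,\theta A)=v$, and differentiation of $H(x,\theta(x)A)=0$ gives $\nabla\theta=g/s$. The term of order $d$ in the equation $H(x,\alpha)=0$ then yields $\tilde\beta(\ell^0)=\beta$, so that
\begin{equation}\label{Wdev}
W(\ell^h)=h\theta(\ell^h)+\beta h^2+O(h^3).
\end{equation}

Let $\hat x=x+(d(x)-h)e_1$, which satisfies $d(\hat x)=h$, and let
\[
W_h(x)=W(\hat x)=h\theta(\hat x)+h^2\tilde\beta(\hat x).
\]
For small $h$, this function is analytic in $(h,x)$ for $x$ near ${\cal S}$, and its derivatives in $x$ are $O(h)$. By the implicit function theorem, the system
\[
x^h=\nabla\Psi_h(p^h),\qquad p^h=-\nabla W_h(x^h)
\]
has an analytic solution with $(x^0,p^0)=(\ell^0,0)$. Define
\begin{equation}\label{Idef}
I(h)=W_h(x^h)+\croc{p^h,x^h}-\Psi_h(p^h)
\end{equation}
and
\[
R_h(x)=W_h(x)-W_h(x^h)+\croc{p^h,x-x^h}=O\left(h|x-x^h|^2\right).
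\]
We have $p^h=O(h)$ and $x^h-\ell^h=O(h)$. Up to a multiple of $A$, the vector $p^h$ is equal to $-hg/s+O(h^2)$. Therefore
\[
I(h)=W(\ell^h)-R_h(\ell^h)-\left(\Psi_h(p^h)-\croc{p^h,\ell^h}\right)=W(\ell^h)-\frac{\sigma^2}{2}h^2+O(h^3).
\]
With~\eqref{Wdev}, this shows that the first equality of~\eqref{Iexp} defines an analytic function $\kappa$, and that $\kappa(0)=\beta-\sigma^2/2$.

\smallskip\noindent\emph{Step 2: change of probability.}
Proposition~\ref{propLoss} and Relation~\eqref{lap} give
\begin{equation}\label{tilt}
B_{N,K}=e^{-NI(h)+O(K\eps)}\,\E_{p^h}(Z)+O\left(e^{-Nw_*}\right),
\end{equation}
where
\[
Z=\ind{m<0,\,X\in{\cal R}}\,\Gamma(X)\exp\left(-N\big(W(X){-}W(\hat X)\big)-NR_h(X)+O\big(W(X){+}1/N\big)\right).
\]
We take $h_0$ so small that $I(h)\leq w_*/2$.

If $m<0$ then $\hat X=X+|m|e_1/N$. As $\alpha_1>0$, the segment from $X\in{\cal R}$ to $\hat X$ stays in ${\cal R}$. The quantity $N(W(X)-W(\hat X))$ is $|m|$ times the average of $\alpha_1$ on this segment, and so lies in $[0,M|m|]$.

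Since $N\eps|p^h|=O(K\eps)$ is bounded, Relation~\eqref{conc} gives $|X-x^h|\leq M\eps+T/\sqrt N$ for a random variable $T\geq0$ with $\P_{p^h}(T>t)\leq Me^{-\delta t^2}$. Consequently
\begin{equation}\label{rest}
N|R_h(X)|\leq M\left(K\eps^2+hT^2\right).
\end{equation}
For $h_0$ small, it follows that $\E_{p^h}(Z^2)=O(1)$. By Lemma~\ref{lemTight}, if $M$ is large, the probability of the event $\{-M\leq m<0,\ T\leq M\}$ is bounded below. On this event $X\in{\cal R}$ and $Z\geq\delta$. Hence $\E_{p^h}(Z)\asymp1$ and $B_{N,K}\asymp e^{-NI(h)}$. By Lemma~\ref{lemTail}, the right-hand side of~\eqref{main} is equal to
\begin{equation}\label{rhs}
\frac{s}{s(\ell^h)}\,k(h)\,e^{-NI(h)},
\end{equation}
which proves~\eqref{main}.

\smallskip\noindent\emph{Step 3: the constant.}
Let $K\to\infty$ and $h\to0$. Under $\P_{p^h}$, the variable $X$ tends to $\ell^0$ in probability, and $NR_h(X)$ tends to $0$ by~\eqref{rest}. The laws of $m$ are tight by Lemma~\ref{lemTight}. The second estimate of that lemma, for $\phi$ with finite support, shows that every limit point is invariant for the random walk associated with $\ell^0$. Thus $m$ converges in distribution to $Y_0$. Since $Z$ is bounded in $L^2$ and $\alpha(\ell^0)=\theta(\ell^0)A$,
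\[
\E_{p^h}(Z)\longrightarrow\Gamma(\ell^0)\,\E\left(z^{Y_0}\ind{Y_0<0}\right)=k(0).
\]
As $K\eps\to0$, the ratio of~\eqref{tilt} to~\eqref{rhs} tends to $1$.
\end{proof}

\section{Optimal Policies}\label{SecOpt}
We return to arbitrary policies. For a real number $K>0$, define
\[
\Bopt_{N,K}=\inf\left\{B(u):\ \E\left(C-\croc{A,L}\right)\leq K\right\}.
\]
Proposition~\ref{propLoss} suggests granting requests in full exactly when $W$ is above some level. The difficulty is that the constraint bears only on a mean, so that a policy might gain by making the state fluctuate. The next two lemmas are used to exclude this.

Fix $h_1\in(0,\bar h)$, on which the constants may now depend. For $0<h\leq h_1$, write $w(h)=W(\ell^h)$ and $\xi=\Pi(x-\ell^h)$, so that
\[
x=\ell^h+\xi-(d(x)-h)\,b/\Lambda_A.
\]
The function $w$ is Lipschitz and $w(h)\asymp h$.

\begin{lemma}[Level Sets of $W$]\label{lemLevel}
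There are a constant $M_1$ and vectors $a_h=O(h)$ such that, with $\Delta=d-h-\croc{a_h,\xi}$, for all $x\in{\cal S}$,
\begin{gather}
\Delta>M_1h|\xi|^2\ \Longrightarrow\ W>w(h),\label{G1}\\
\Delta^-\leq M_1(w(h)-W)^++M_1h|\xi|^2.\label{G2}
\end{gather}
\end{lemma}
\begin{proof}
By Proposition~\ref{propW}(c), there is $r_0>0$ such that $\ell^h+\xi-(t-h)b/\Lambda_A$ belongs to ${\cal R}$ for $0\leq t\leq\bar h$ and $\xi\in A^\perp$ with $|\xi|\leq r_0$. At this point the derivative of $W$ with respect to $t$ is $\croc{\alpha,b}/\Lambda_A\geq\delta$. If $r_0$ is small, $W$ takes the value $w(h)$ at a unique $t=\tau(h,\xi)\in[0,\bar h]$. The function $\tau$ is smooth for $0\leq h\leq h_1$, with $\tau(h,0)=h$ and $\tau(0,\xi)=0$. Its derivatives in $\xi$ are therefore $O(h)$. With $a_h=\nabla_\xi\tau(h,0)$, we get
\[
\Delta=d-\tau(h,\xi)+O\left(h|\xi|^2\right).
\]
If $d\leq\tau$, then $w(h)-W\geq\delta(\tau-d)$. If $d>\tau$, then $W>w(h)$, because ${\cal S}$ is convex and $W$ increases in the direction $-b$ wherever $W<\bar w$. This proves both claims for $|\xi|\leq r_0$.

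For $|\xi|>r_0$, they hold with $M_1$ large enough, since $\Delta=d+O(h)$, $W\asymp d$ and $w(h)=O(h)$.
\end{proof}

Let $\chi=\Pi D_\mu b/\Lambda_A$. This vector is $0$ when the service rates are equal.

\begin{lemma}\label{lemMom}
If $h|\chi|$ is small enough, any policy with $B(u)=O(e^{-Nw(h)})$ satisfies
\begin{gather}
h\,\E\left(|\xi|^2\right)\leq Mh|\chi|\,\E(|\Delta|)+O(1/N),\label{M1}\\
\left|\E(\Delta)-\E(d-h)\right|\leq\tfrac12\left|\E(d-h)\right|+O(1/N).\label{M2}
\end{gather}
\end{lemma}
\begin{proof}
Write $B=B(u)$. Since $w(h)\asymp h$, we have $hB=O(1/N)$. As $\Pi b=0$, the policy disappears from the projection of Relation~\eqref{drift}:
\begin{equation}\label{xi}
\Omega(N\xi)=-\Pi D_\mu\xi+(d-h)\chi-\Lambda\ind{d=0}\Pi e_1.
\end{equation}
Taking expectations and using~\eqref{stable}, we get $|\E(\xi)|\leq M(|\chi|\,|\E(d-h)|+B)$. This implies~\eqref{M2}.

By~\eqref{stable} again, there is a quadratic form $Q$ on $A^\perp$ with $\croc{\nabla Q(\xi),\Pi D_\mu\xi}=|\xi|^2$. The equilibrium equation for $NQ(\xi)$ and the Cauchy--Schwarz inequality give
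\[
\E\left(|\xi|^2\right)\leq M\left(|\chi|^2\,\E\left((d-h)^2\right)+B+1/N\right).
\]
Since $\Delta$ is bounded, $(d-h)^2\leq M|\Delta|+Mh^2|\xi|^2$. For $h|\chi|$ small, the contribution of the last term is absorbed by the left-hand side. Multiplication by $h$ gives~\eqref{M1}.
\end{proof}

\begin{theorem}[Minimal Loss Probability]\label{thOpt}
Under Condition~\eqref{R}, there exist $h_0>0$ and $K_0$ such that, uniformly for $K_0\leq K\leq h_0N$,
\[
\Bopt_{N,K}\asymp\exp\left(-NW\big(\ell^{K/N}\big)\right).
\]
This order is achieved by a policy $u=\ind{W>w}$, with $w=W(\ell^{K/N})+O(1/N)$. If all the service rates are equal to $\mu$, this holds for any $h_0<c-\Lambda/\mu$, with $W$ given by~\eqref{Wexp} and constants depending on $h_0$.
\end{theorem}
\begin{proof}
Let $0<h\leq h_1$, with $h|\chi|$ small. We prove two estimates.

\smallskip\noindent\emph{Step 1: if $B(u)\leq e^{-Nw(h)}$, then $\E(d)\geq h-O(1/N)$.}
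Let $S=N(w(h)-W)^+$. The jumps of $S$ are bounded, and $X\in{\cal R}$ when $S>0$. By Proposition~\ref{propLoss},
\[
\E(uS)\leq\E\left(u\,e^{N(w(h)-W)}\ind{X\in{\cal R}}\right)=O(1).
\]
On ${\cal R}$, Relations~\eqref{drift} and~\eqref{slopes} and the positivity of $\alpha_1$ give
\[
\Omega(-NW)\leq\croc{\alpha,\nabla_pH(X,0)}+u\croc{\alpha,b}+O(1/N)\leq-\delta+Mu.
\]
Hence $\Omega(S^2)\leq2S(-\delta+Mu)+O(1)$, and so $\E(S)=O(1)$. Relations~\eqref{G2} and~\eqref{M1} now give $\E(\Delta^-)\leq\E(|\Delta|)/2+O(1/N)$. This says that $\E(\Delta)\geq-O(1/N)$, and the claim follows from~\eqref{M2}.

\smallskip\noindent\emph{Step 2: if $u=\ind{W>w(h)}$, then $B(u)=O(e^{-Nw(h)})$ and $\E(d)\leq h+O(1/N)$.}
Since $W\asymp d$, this function $u$ is a policy as soon as $Nh$ exceeds some constant, which we assume. The bound on $B(u)$ is immediate from Proposition~\ref{propLoss}.

Let $F=N(\Delta-M_1h|\xi|^2)$. It has bounded jumps, and $u=1$ on $\{F>0\}$ by~\eqref{G1}. On ${\cal E}\cap\{F>0\}$, Lemma~\ref{lemDrift} and Relation~\eqref{xi} give
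\[
\Omega F\leq-\delta+Mh\left(|\xi|+|\chi|\right)+O(1/N)\leq-\delta/2+O\left(h|\xi|^2\right).
\]
In the second inequality we used the smallness of $h|\chi|$ and the bound $Mh|\xi|\leq\delta/4+M^2h^2|\xi|^2/\delta$. We have $\Omega((F^+)^2)\leq2F^+\Omega F+O(1)$ and $F^+=O(N)$, so that
\[
\E(F^+)\leq O(1)+MN\left(h\,\E\left(|\xi|^2\right)+e^{-\eta N}\right).
\]
With~\eqref{M1}, this yields
\[
\E(\Delta^+)\leq\E(F^+)/N+M_1h\,\E\left(|\xi|^2\right)\leq\E(|\Delta|)/2+O(1/N).
\]
Thus $\E(\Delta)\leq O(1/N)$, and~\eqref{M2} completes this step.

\smallskip\noindent\emph{Step 3: conclusion.}
Let $M_2$ be larger than the constants in the two estimates of $\E(d)$. Step~1 with $h=(K+M_2)/N$ shows that any policy with $N\E(d)\leq K$ has $B(u)>e^{-Nw(h)}$. Step~2 with $h=(K-M_2)/N$ provides a policy with $N\E(d)\leq K$ and $B(u)=O(e^{-Nw(h)})$. In both cases $Nw(h)=Nw(K/N)+O(1)$. These values of $h$ are allowed if $K_0$ is large and $h_0$ is small. With equal service rates $\chi=0$, and it is enough to choose $h_0<h_1<\bar h<c-\Lambda/\mu$.
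\end{proof}

\section{Applications}\label{SecApp}
\subsection*{Comparison with the Optimal Policy}
By Lemma~\ref{lemTight}, the policy ${\cal D}(C_0)$ leaves $K+O(1)$ units free on average. By Theorem~\ref{thOpt}, a bounded change of $K$ changes $\Bopt_{N,K}$ by a bounded factor. The ratio $B_{N,K}/\Bopt_{N,K}$ therefore measures, up to such a factor, what is lost by basing the decision on the occupancy. In view of~\eqref{little}, both policies downgrade essentially the same fraction of requests.

\begin{corollary}\label{corOpt}
Assume Condition~\eqref{R}.
\begin{enumerate}
\item[(i)] For $h_0$ small enough and $K_0\leq K\leq h_0N$,
\[
\log\frac{B_{N,K}}{\Bopt_{N,K}}=\frac{K^2}{2N}\left(\sigma^2+O(K/N)\right)+O(1).
\]
If $\sigma>0$, then, in this range, the ratio stays bounded as $N\to\infty$ if and only if $K=O(\sqrt N)$.
\item[(ii)] If all the service rates are equal to $\mu$ and $K/N\to h\in(0,c-\Lambda/\mu)$, then
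\[
\liminf_{N\to\infty}\frac1N\log\frac{B_{N,K}}{\Bopt_{N,K}}>0.
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Assertion~(i) combines Relation~\eqref{Iexp} with Theorem~\ref{thOpt}.

For~(ii), choose $\bar h>h$. Put $y=\alpha(\ell^h)$, $p=ty$ with $t>0$ small and fixed, and $x=\nabla\Psi_h(p)$. Under $\P_p$, the variable $X$ tends to $x$ in probability by~\eqref{conc}, and $\P_p(m<0)\geq\delta$. Proposition~\ref{propLoss} and Relation~\eqref{lap} give
\[
B_{N,K}+O\left(e^{-Nw_*}\right)\geq\exp\left(-N\left[W(x)+\croc{p,x}-\Psi_h(p)\right]+o(N)\right).
\]
Since $x=\ell^h+tV_hy+O(t^2)$, the bracket is $W(\ell^h)-t\croc{y,V_hy}+O(t^2)$. By the last assertions of Propositions~\ref{propW} and~\ref{propLap}, $\croc{y,V_hy}>0$. For small $t$ the bracket is thus less than $W(\ell^h)<w_*$, and Theorem~\ref{thOpt} applies.
\end{proof}

\subsection*{Choice of the Threshold for Video Transmission}
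Theorem~\ref{thLoss} gives directly the accuracy of the approximation used in~\cite{FGRT}.
\begin{corollary}\label{corRule}
Under Condition~\eqref{R}, if $K\to\infty$ and $K/\sqrt N\to y\in[0,\infty)$, then
\[
\frac{B_{N,K}}{\P(Y_{K/N}>K)}\longrightarrow\frac{s}{\Lambda}\,e^{-\kappa(0)y^2}.
\]
If $K/\sqrt N\to\infty$ and $K/N$ stays small enough, this ratio tends to $0$ when $\kappa(0)>0$, and to infinity when $\kappa(0)<0$.
\end{corollary}

For two classes, $b^\perp$ is spanned by $(1,1)$ and Relation~\eqref{cov} becomes
\[
\sigma^2=\frac{\Lambda\,(A_2g_1-g_2)^2}{s^2(A_2-1)(A_2\mu_1-\mu_2)}.
\]
Take $A=(1,2)$, $\lambda=(0,1)$ and $\mu_1=1$, and choose $c$ so that $\pi^-(0)=3/4$. Then $z=3/2$, $v=(4/3,-1/3)$, $s=2/3$ and $g=(1/3,5\mu_2/9)$. Condition~\eqref{R} holds in both of the following cases.
\[
\renewcommand{\arraystretch}{1.2}
\begin{array}{c|c|c|c|c|c}
\mu_2&c&\croc{A,\rho}&\beta&\sigma^2&\kappa(0)\\\hline
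1&7/4&2&7/24&1/36&5/18\\
9/5&13/12&10/9&1/8&5/4&-1/2
\end{array}
\]

The first line is the video example of Section~5 of~\cite{FGRT}, with an arrival rate of $4/7$ per unit of capacity. The values $C=7061$ and $C_0=0.98\,C$ considered there give $K\approx1.7\sqrt C$, which is the scale at which the correction appears. The limit in Corollary~\ref{corRule}, evaluated at these values, is about $0.17$. For this traffic the approximation errs on the safe side in the regime of the corollary.

In the second line, a transfer at the double bit rate is almost twice as fast, as one expects for file downloads. The approximation is then too optimistic. For a small fixed ratio $K/N=h$, the true loss probability exceeds it by a factor of order $\exp(Nh^2(1/2+O(h)))$.

Three problems are not settled here: the exponent of ${\cal D}(C_0)$ when $K/N$ is not small, the optimum in that range for unequal service rates, and the optimum for $J\geq3$ when the decision may depend on the class of the request.

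\begin{thebibliography}{99}

\bibitem{Alanyali}
M.~Alanyali and B.~Hajek.
\newblock On large deviations of {M}arkov processes with discontinuous statistics.
\newblock {\em Annals of Applied Probability}, 8, 1998.

\bibitem{Bean}
N.~G. Bean, R.~J. Gibbens, and S.~Zachary.
\newblock Asymptotic analysis of single resource loss systems in heavy traffic, with applications to integrated networks.
\newblock {\em Advances in Applied Probability}, 27:273--292, 1995.

\bibitem{Bray}
R.~L. Bray.
\newblock The lookahead required to bound costs in the overloaded loss network is $\Theta(\log(N)/N)$.
\newblock arXiv:2601.14538, 2026.

\bibitem{Duffield}
N.~G. Duffield and W.~Whitt.
\newblock Control and recovery from rare congestion events in a large multi-server system.
\newblock {\em Queueing Systems}, 26, 1997.

\bibitem{Dupuis}
P.~Dupuis and R.~S. Ellis.
\newblock Large deviations for {M}arkov processes with discontinuous statistics, {II}: random walks.
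\newblock {\em Probability Theory and Related Fields}, 91, 1992.

\bibitem{Ekeland}
I.~Ekeland and R.~Temam.
\newblock {\em Convex Analysis and Variational Problems}.
\newblock North-Holland, 1976.

\bibitem{Evans}
L.~C. Evans.
\newblock {\em Partial Differential Equations}.
\newblock American Mathematical Society, second edition, 2010.

\bibitem{FGRT}
C.~Fricker, F.~Guillemin, Ph. Robert, and G.~Thompson.
\newblock Allocation schemes of resources with downgrading.
\newblock arXiv:1604.00894, 2016.

\bibitem{HuntKurtz}
P.~J. Hunt and T.~G. Kurtz.
\newblock Large loss networks.
\newblock {\em Stochastic Processes and their Applications}, 53:363--378, 1994.

\bibitem{HuntLaws}
P.~J. Hunt and C.~N. Laws.
\newblock Optimization via trunk reservation in single resource loss systems under heavy traffic.
\newblock {\em Annals of Applied Probability}, 7:1058--1079, 1997.

\bibitem{Kelly}
F.~P. Kelly.
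\newblock Loss networks.
\newblock {\em Annals of Applied Probability}, 1:319--378, 1991.

\bibitem{KMST}
C.~Knessl, B.~J. Matkowsky, Z.~Schuss, and C.~Tier.
\newblock An asymptotic theory of large deviations for {M}arkov jump processes.
\newblock {\em SIAM Journal on Applied Mathematics}, 45, 1985.

\bibitem{Knessl}
C.~Knessl and J.~A. Morrison.
\newblock Blocking probabilities for an underloaded or overloaded link with trunk reservation.
\newblock {\em SIAM Journal on Applied Mathematics}, 66, 2005.

\bibitem{Simonian}
A.~Simonian, J.~W. Roberts, F.~Th\'eberge, and R.~Mazumdar.
\newblock Asymptotic estimates for blocking probabilities in a large multi-rate loss network.
\newblock {\em Advances in Applied Probability}, 29, 1997.

\bibitem{Xie}
X.~Xie, I.~Gurvich, and S.~K\"u\c{c}\"ukyavuz.
\newblock Dynamic allocation of reusable resources: logarithmic regret in overloaded networks.
\newblock {\em Operations Research}, 73, 2025.

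\end{thebibliography}
\end{document}
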